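\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\allowdisplaybreaks

\title{A Short Proof of the Capacity Formulas for the Unit-Battery
Erasure Channel with Noncausally Known Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the binary erasure channel whose transmitter has a unit
battery, recharged by i.i.d.\ Bernoulli energy arrivals that both ends
know noncausally. Shaviv, \"Ozg\"ur and Permuter found its capacity with
and without feedback and showed that the two can differ. We prove both
formulas by one short argument, which uses a union bound, Fano's
inequality and the weak law of large numbers, and invokes no coding
theorem. The argument covers all renewal arrivals of finite mean known
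noncausally at both ends, including periodic ones. In this setting we
also show that feedback strictly increases capacity for every erasure
probability in $(0,1)$, unless the time between arrivals always equals
one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite battery gives a memoryless channel a state that depends on past
inputs and is hidden from the receiver. This makes capacity hard to
compute even for a noiseless binary channel with a unit battery
\cite{tutuncuoglu,shemuel}. More can be said if every energy arrival
fills the battery and the receiver knows the arrival times, since time
then splits into \emph{epochs} between consecutive arrivals
\cite{awgn,source,journal}.

Shaviv, \"Ozg\"ur and Permuter \cite{source} studied a binary erasure
channel (BEC) with a unit battery. They showed that feedback can increase
its capacity when energy arrives in every second slot, which refutes a
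remark of Shannon \cite{shannon56} on channels whose state the
transmitter can compute. (Another counterexample appears in
\cite{sabag}.) Their main theorem \cite[Theorem~1]{source} gives the
capacities with and without feedback for i.i.d.\ Bernoulli arrivals known
noncausally at both ends.

The proof in \cite{source} truncates the epoch lengths, splits the
message into one part per length, and multiplexes the parts using a
typical set of arrival sequences. Each part is decoded in stages by Kim's
feedback scheme \cite{kim}, the rates of the stages are summed to a
directed information, and the truncation is removed by a limit. Both
directions use the strong law for regenerative processes. The periodic
case relies on a separate coding theorem of Kramer \cite{kramer}.

We give a proof that needs none of these steps. Once the encoder's
strategy is fixed, the output of an epoch is a deterministic function of
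the epoch's erasure pattern, \emph{whether or not there is feedback}. The
receiver sees this pattern, so it can replay the transmission of every
message and discard those that do not match. A single codebook serves all
epoch lengths, and the rate is the entropy of the output given the
erasures. Only the mean length of an epoch enters the conversion from
epochs to slots, so the periodic and Bernoulli cases are proved together.

The ingredients are known, and our contribution is to combine them into
this proof. Coding over strategies goes back to Shannon \cite{shannon58}
and is used for in-block feedback in \cite{kramer}. Decoding by replay
under a known erasure pattern is used for erasure networks by Dana et al.\
\cite{dana}, and the error estimate is a case of Shannon's threshold
bound \cite{shannon57}. Shaviv and \"Ozg\"ur \cite{awgn} treat a truncated
epoch as one channel use and pass between slots and epochs by the law of
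large numbers. The journal paper \cite{journal}, of which we have
consulted only the abstract, treats general memoryless channels and also
causal knowledge of the arrivals. We do not claim that generality.

The capacity formulas are stated as Theorem~\ref{thm:main} in
Section~\ref{sec:random}. Their proof, in the Appendix, needs only
Section~\ref{sec:model}. Sections~\ref{sec:nofb} and~\ref{sec:fb} recover
the period-two values of \cite{source}, where the gap is evaluated at
erasure probability $1/2$ and plotted elsewhere. Section~\ref{sec:why}
proves a gap for every erasure probability in $(0,1)$ and every epoch
length of at least two, without evaluating either side.

\section{System Model}
\label{sec:model}

The input $X_t$, the energy arrival $E_t$ and the battery level $B_t$
take values in $\{0,1\}$ and satisfy
\[
X_t\le B_t,\qquad B_t=\min\{B_{t-1}-X_{t-1}+E_t,\,1\},
\]
with any fixed initial charge. The output $Y_t$ is the erasure symbol
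$\mathrm e$ if $Z_t=1$ and is $X_t$ otherwise, where the $Z_t$ are
i.i.d.\ Bernoulli$(\alpha)$. The message $W$ is uniform on
$\{1,\dots,M\}$. The message, the arrivals and the erasures are
independent.

An $(M,n)$ code sends $X_t=f_t(W,E^n)$ without feedback, or
$X_t=f_t(W,E^n,Y^{t-1})$ with feedback, and decodes $\hat W=g(E^n,Y^n)$.
The corresponding capacities $C$ and $C_\fb$ are the suprema of the rates
achievable with $P_e=\Pr\{\hat W\ne W\}\to0$. Logarithms are binary, and
$h_2$ is the binary entropy function.

Epoch $j\ge1$ starts at the $j$-th arrival and ends just before the next
one. Within an epoch, the energy constraint says exactly that at most one
input equals $1$. Let $L_j$ be the length of epoch $j$ and $L_0$ the
number of slots before the first arrival. Epoch $m$ thus ends at time
\[
T_m=L_0+L_1+\dots+L_m .
\]
By \emph{renewal arrivals of finite mean} we mean that the $L_j$ are
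independent, $\E L_0<\infty$, and $L_1,L_2,\dots$ are copies of a
variable $L$ with $\mu=\E L<\infty$. The period-two model has $L_0=0$ and
$L=2$. I.i.d.\ Bernoulli$(p)$ arrivals with $0<p\le1$ have
$\Pr\{L=k\}=p(1-p)^{k-1}$ and $\mu=1/p$.

A \emph{policy} of length $k$ is a family $P(x_i|x^{i-1},y^{i-1})$,
$1\le i\le k$, that never sends a second $1$. In the notation of
\cite{source}, it is a causally conditioned distribution
$P(x^k\|y^{k-1})$ with $\sum_iX_i\le1$. It is \emph{open-loop} if it
ignores the outputs, in which case it is a distribution $P(x^k)$. Define
\begin{align*}
c(k)&=\max_{\text{open-loop policies}}H(Y^k|Z^k),\\
c_\fb(k)&=\max_{\text{all policies}}H(Y^k|Z^k).
\end{align*}
The maxima exist by compactness, and $0\le c(k)\le c_\fb(k)\le k$. Since
$Y^k$ determines $Z^k$,
\begin{equation}
H(Y^k|Z^k)=H(Y^k)-kh_2(\alpha).
\label{eq:entropy}
\end{equation}

\section{An Epoch Without Feedback}
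\label{sec:nofb}

The entropy $H(Y^k)$ is concave in $P(x^k)$ and invariant under
permutations of the slots. Hence some optimal open-loop policy gives the
same probability $\pi\le1/k$ to each of the $k$ words of weight one. For
$k=2$, conditioning on the erasures gives, as in \cite{source},
\[
c(2)=\max_{0\le\pi\le\frac12}
\big\{(1-\alpha)^2[h_2(2\pi)+2\pi]+2\alpha(1-\alpha)h_2(\pi)\big\}.
\]
At $\alpha=1/2$ the derivative vanishes when $(1-2\pi)(1-\pi)=\pi^2$.
This gives $\pi=(3-\sqrt5)/2$ and $c(2)/2\approx0.4339$.

\section{An Epoch With Feedback}
\label{sec:fb}

Under any policy $Z_i$ is independent of $(X_i,Y^{i-1})$, so
$H(Y_i|Y^{i-1})=h_2(\alpha)+(1-\alpha)H(X_i|Y^{i-1})$. By
\eqref{eq:entropy},
\begin{equation}
H(Y^k|Z^k)=(1-\alpha)\sum_{i=1}^kH(X_i|Y^{i-1}).
\label{eq:chain}
\end{equation}
For $k=2$ we again follow \cite{source}. Put $a=\Pr\{X_1=1\}$ and
$r(y)=P(x_2=1|x_1=0,y_1=y)$. The sum in \eqref{eq:chain} equals
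\begin{align*}
&h_2(a)+(1-\alpha)(1-a)h_2(r(0))+\alpha h_2\big((1-a)r(\mathrm e)\big)\\
&\quad\le h_2(a)+(1-\alpha)(1-a)+\alpha .
\end{align*}
The right side is largest at $a=1/(1+2^{1-\alpha})\le1/2$. For this $a$,
equality holds with $r(0)=1/2$ and $r(\mathrm e)=1/(2(1-a))\le1$. Thus
\[
c_\fb(2)=(1-\alpha)\big[\log(1+2^{1-\alpha})+\alpha\big],
\]
and $c_\fb(2)/2\approx0.4429$ at $\alpha=1/2$.

\section{Why Feedback Helps}
\label{sec:why}

In the last slot of an epoch there is no reason to save energy, so the
input should look as much like a fair bit to the receiver as possible.
After erasures the receiver suspects that the battery is empty, and a
transmitter with a full battery should compensate by sending $1$ more
often. It needs feedback to know when to do so.

\begin{proposition}
\label{prop:gap}
If $0<\alpha<1$ and $k\ge2$, then $c_\fb(k)>c(k)$.
\end{proposition}

\begin{IEEEproof}
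Take the symmetric optimal open-loop policy of Section~\ref{sec:nofb}. It
has $\pi>0$ because $c(k)\ge1-\alpha>0$. The battery is therefore full in
slot $k$ with probability $\beta=1-(k-1)\pi\in(0,1)$.

Keep this policy for the first $k-1$ slots. In slot $k$, if the battery
is full and $Y^{k-1}=y$, send $1$ with probability $r(y)$. Only the last
term of \eqref{eq:chain} depends on $r$, and
\[
H(X_k|Y^{k-1})=\sum_y\Pr\{Y^{k-1}=y\}\,h_2\big(\beta_y\,r(y)\big),
\]
where $\beta_y$ is the probability of a full battery given $y$. Each
summand can be maximized separately. The all-zero history has $\beta_y=1$
and unique maximizer $r(y)=1/2$. The all-erased history has
$\beta_y=\beta$ and unique maximizer $r(y)=\min\{1,1/(2\beta)\}>1/2$.
Both histories have positive probability. The open-loop policy has
constant $r$, so it can be strictly improved.
\end{IEEEproof}

\section{Random Energy Arrivals}
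\label{sec:random}

Capacity is the mean entropy that an epoch can carry, divided by its mean
length.

\begin{theorem}
\label{thm:main}
Let $0\le\alpha\le1$. For the unit-battery BEC with renewal arrivals of
finite mean, known noncausally at both ends,
\begin{equation}
C=\frac{\E[c(L)]}{\mu},\qquad C_\fb=\frac{\E[c_\fb(L)]}{\mu}.
\label{eq:main}
\end{equation}
In particular, for i.i.d.\ Bernoulli$(p)$ arrivals with $0<p\le1$,
\begin{align}
C&=\sum_{k=1}^\infty p^2(1-p)^{k-1}
\max_{\substack{P(x^k):\\ \sum_iX_i\le1}}H(Y^k)-h_2(\alpha),
\label{eq:bern}\\
C_\fb&=\sum_{k=1}^\infty p^2(1-p)^{k-1}
\max_{\substack{P(x^k\|y^{k-1}):\\ \sum_iX_i\le1}}H(Y^k)-h_2(\alpha).
\label{eq:bernfb}
\end{align}
\end{theorem}

The Appendix proves \eqref{eq:main}. Formulas \eqref{eq:bern} and
\eqref{eq:bernfb} follow from it by \eqref{eq:entropy} and
$\sum_kkp^2(1-p)^{k-1}=1$. They are \cite[Theorem~1]{source}, where $p>0$
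is implicit. Taking $L=2$ gives the period-two capacities $c(2)/2$ and
$c_\fb(2)/2$ of that paper.

By Proposition~\ref{prop:gap} and \eqref{eq:main},
\[
C_\fb>C\quad\text{whenever }0<\alpha<1\text{ and }\Pr\{L\ge2\}>0 .
\]
This includes every period of at least two, and Bernoulli arrivals with
any $0<p<1$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}

Let $\gamma=\E[c_\fb(L)]\le\mu$. We show that $C_\fb=\gamma/\mu$. The
same text proves the formula for $C$ if $c_\fb$ is replaced by $c$ and
all policies are open-loop.

Write $S_j$ for the string of erasure indicators in epoch $j$. Its length
is $L_j$, and $S_1,S_2,\dots$ are i.i.d. The weak law of large numbers
states that averages of i.i.d.\ integrable variables converge in
probability to their mean. In particular, $T_m/m\to\mu$ in probability.

\subsection{Achievability}

Fix an optimal policy $P_k$ for each length $k$. A \emph{seed}
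$U=(U(1),U(2),\dots)$ is a sequence of independent uniform variables on
$[0,1)$. To run a seed in an epoch of length $k$, send
\[
X_i=\mathbf 1\{U(i)<P_k(1|X^{i-1},Y^{i-1})\},\qquad 1\le i\le k,
\]
with slots numbered within the epoch. This implements $P_k$ and obeys the
energy constraint for every value of the seed. The output of the epoch is
a deterministic function $\phi(U,s)$ of the seed and the erasure string
$s$. Put $q(v|s)=\Pr\{\phi(U,s)=v\}$, which is the law of $Y^k$ given
$Z^k=s$ under $P_k$.

Fix $\epsilon>0$, and let $m=\lfloor n/(\mu+\epsilon)\rfloor$ and
$M=\lceil2^{m(\gamma-2\epsilon)}\rceil$. The codebook consists of
independent seeds $U_{w,j}$ for $w\le M$ and $j\le m$. Define
$V_j=\phi(U_{W,j},S_j)$. The pairs $(S_j,V_j)$ are i.i.d., and
conditioning on $L_j$ gives
\begin{equation}
\E[-\log q(V_j|S_j)]=\sum_k\Pr\{L=k\}\,c_\fb(k)=\gamma .
\label{eq:mean}
\end{equation}

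If $E^n$ contains at most $m$ arrivals, that is, if $T_m\ge n$, the
transmitter sends zeros and we count an error. Otherwise both ends know
the first $m$ epochs from $E^n$. The transmitter runs $U_{W,j}$ in epoch
$j\le m$ and sends zeros elsewhere. The receiver reads off $S_j$ and
$V_j$, and outputs the first message $w$ such that
\[
\phi(U_{w,j},S_j)=V_j\quad\text{for all }j\le m .
\]

The true message passes this test. Given $W$, its seeds, the arrivals and
the erasures, each other message passes with probability
$Q=\prod_{j=1}^mq(V_j|S_j)$. By the union bound, the error probability
averaged over codebooks is at most
\[
\Pr\{T_m\ge n\}+\Pr\{Q>2^{-m(\gamma-\epsilon)}\}
+(M-1)2^{-m(\gamma-\epsilon)} .
\]
As $n\to\infty$, the first term vanishes because $n/m\ge\mu+\epsilon$.
The second vanishes by \eqref{eq:mean} and the weak law. The third is at
most $2^{-m\epsilon}$. Some codebook does as well as the average, so
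$C_\fb\ge(\gamma-2\epsilon)/(\mu+\epsilon)$ for every $\epsilon>0$.

\subsection{Converse}

Take an $(M,n)$ code and let it send zeros after time $n$. Fix
$0<\epsilon<1$ and put $m=\lceil n/(\mu-\epsilon)\rceil$, so that
$\Pr\{T_m\ge n\}\to1$. Fix a realization $\ell=(\ell_0,\ell_1,\dots)$ of
all the lengths. Entropies below are computed for this realization, and
$P_e(\ell)$ is its error probability. Let $V_j$ now be the output of the
code in epoch $j$.

Number the slots of epoch $j$ from $1$ to $k=\ell_j$. Averaged over the
message and all earlier slots, the code induces conditional laws
$P(x_i|x^{i-1},y^{i-1})$, and these form a policy. Since $Z_i$ is
independent of $(X^i,Y^{i-1})$, this policy generates the same law of
$(X^k,Y^k)$ as the code. Without feedback $X^k$ is independent of $Z^k$,
so the policy can be taken open-loop. Hence
$H(V_j|S_j)\le c_\fb(\ell_j)$.

Suppose that $N=\ell_0+\dots+\ell_m\ge n$. Fano's inequality,
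$H(W|Y^N)\le1+P_e(\ell)\log M$, gives
\begin{align*}
(1-P_e(\ell))\log M-1&\le I(W;Y^N)\\
&\stackrel{\text{(a)}}{=}I(W;Y^N|Z^N)\le H(Y^N|Z^N)\\
&\stackrel{\text{(b)}}{\le}\ell_0+\sum_{j=1}^mc_\fb(\ell_j).
\end{align*}
Here (a) holds because $Z^N$ is a function of $Y^N$ and is independent of
$W$. Step (b) is subadditivity of conditional entropy, with at most one
bit for each slot before the first arrival. Therefore
\[
\big(\mathbf 1\{N\ge n\}-P_e(\ell)\big)\log M
\le1+\ell_0+\sum_{j=1}^mc_\fb(\ell_j)
\]
for every $\ell$, since the left side is nonpositive when $N<n$.
Averaging over $\ell$ yields
\[
\big(\Pr\{T_m\ge n\}-P_e\big)\log M\le1+\E L_0+m\gamma .
\]
Divide by $n$ and let $n\to\infty$ along codes with $P_e\to0$. This gives
$C_\fb\le\gamma/(\mu-\epsilon)$. Letting $\epsilon\to0$ in both bounds
proves \eqref{eq:main}. \hfill$\blacksquare$

\end{document}
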